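# Exact interior-point algorithm based on a kernel function for linear optimization with a well-scaled optimal solution

Claude

*Autonomous unpublished manuscript*

**Abstract.** We present a kernel-function interior-point algorithm that solves a linear optimization problem with $n$ variables exactly. We assume that the positive entries of some optimal solution lie in known intervals whose endpoints have ratio $\Gamma$. The algorithm needs $O(n\log(n\Gamma))$ iterations, and the same bound holds for the total number of rank-one matrix updates. With a quadratic kernel it uses $O(n^{2.53}\log(n\Gamma))$ arithmetic operations on real numbers, whatever the data. For discounted Markov decision problems, and for linear feasibility problems with a real right-hand side, this gives operation bounds that are subcubic in $n$ apart from the logarithm of a condition number. The feasibility algorithm is randomized.

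**Keywords:** Linear optimization; Kernel function; Interior-point algorithm; Exact solution; Partial updating; Markov decision problem

## 1. Introduction

Since Karmarkar's work [12], the efficiency of interior-point methods (IPMs) for linear optimization (LO) has mostly been measured by the cost of reaching an accuracy $\varepsilon$. Kernel functions were introduced to lower this cost for large-update methods. Peng et al. [15] obtained $O(\sqrt n\log n\log(n/\varepsilon))$ iterations, and Li and Zhang [14] obtained $O(n^{2/3}\log(n/\varepsilon))$ iterations with a trigonometric kernel. The usual rounding to an exact solution [20] requires $\varepsilon$ to be small relative to the positive entries of both the primal and the dual optimal solution. With real costs the dual entries can be arbitrarily small, even when the primal solution is a 0–1 vector.

Tardos [17] and Vavasis and Ye [18] removed the dependence on the costs and the right-hand side; see also [6]. Ye [21] solved discounted Markov decision problems with two actions per state and discount factor $\gamma$ in $O(n^{1.5}\log\frac n{1-\gamma})$ iterations and $O(n^4\log\frac n{1-\gamma})$ operations. Chubanov [3,4] gave algorithms that need only bounds on the positive entries of a solution.

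For the system $Ax=b$, $x\ge0$ with $m$ equations, Ye [22] obtained $O(n^{2.5}\log(n\kappa))$ iterations, where $\kappa$ is the circuit imbalance of $A$. Dadush et al. [7] reduced this problem to $O(m)$ approximate LO problems, which take $O(mn^\omega\log^2n\log(n\kappa))$ operations. Here $\omega<2.38$ is the exponent of matrix multiplication. Very recently, Jiang et al. [11] solved LO approximately in expected time $n^{\omega+o(1)}\log(1/\varepsilon)$. The preprint [23] announces a strongly polynomial algorithm for general LO, with a bound of degree 50.

The schemes of [7,21] pay for a new approximate solution each time they eliminate variables. When $m$ is proportional to $n$, this leads to about $n^{1.5}$ iterations with short-step solvers, and to about $n^{\omega+1}\ge n^3$ operations even with the solver of [11].

In this paper one potential function pays for all eliminations together. It contains a kernel function, which also pays for every change of the scaling matrix. The property that makes this possible is the strong convexity $\psi''>1$, stated for the trigonometric kernel in [14, Lemma 4.2(i)].

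Suppose that the positive entries of some optimal solution lie in known intervals of ratio $\Gamma$. We find an exact optimal solution in $O(n\log(n\Gamma))$ iterations. This takes $O(mn^2\log(n\Gamma))$ operations with the kernel of [14], and $O(n^{2.53}\log(n\Gamma))$ operations with its quadratic term alone. As consequences we obtain:

- an optimal policy of a discounted Markov decision problem with $n$ state–action pairs in $O(n^{2.53}\log\frac n{1-\gamma})$ operations;
- a solution of $Ax=b$, $x\ge0$, or a certificate of infeasibility, in $O(n^{2.53}\log(n\kappa))$ expected operations, for all real $A$ and $b$.

To our knowledge, these are the first exact bounds for the two problems that are subcubic in $n$ and independent of the costs and of $b$, respectively.

Several ingredients are classical. One of our two directions is Dikin's [9]. Without its kernel term, our potential is essentially the Bregman distance used for continuous flows in [1]. Column elimination goes back at least to [19], and potentials that survive the removal of variables occur in rescaling algorithms for conic feasibility [8]. Partial updating is due to Karmarkar [12]. Anstreicher [2] charged the updates to a potential, at the rate of $O(\sqrt n)$ updates per unit of decrease, whereas the kernel term gives the rate $O(1)$. The batching of updates follows Sankowski [16].

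Section 2 fixes the assumptions and the search directions, and Section 3 states the algorithm. The potential function is studied in Section 4. The complexity bounds are proved in Section 5 and applied in Section 6.

## 2. Preliminaries

We consider the pair

$$(P)\quad\min\{c^Tx: Ax=b,\ x\ge0\},\qquad (D)\quad\max\{b^Ty: A^Ty+s=c,\ s\ge0\},$$

where $A\in\mathbb R^{m\times n}$ has rank $m$ and $n\ge2$. Products and quotients of vectors are componentwise, $e$ is the all-one vector, and $\|\cdot\|$ is the Euclidean norm. An *operation* is an arithmetic operation or a comparison of real numbers, or an evaluation of the derivative of the kernel.

In Sections 2–5 we are given a vector $u>0$ and a number $\Gamma\ge1$. We assume that (P) has an optimal solution $x^*$ with

$$x_j^*=0\quad\text{or}\quad u_j/\Gamma\le x_j^*\le u_j,\qquad j=1,\dots,n. \tag{1}$$

We need no interior-point condition, nondegeneracy, feasible starting point, or bound on a dual solution.

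We call a twice continuously differentiable function $\psi$ an *admissible kernel* if

$$\psi(1)=\psi'(1)=0,\qquad 1\le\psi''(t)\le4\quad\text{for }3/4\le t\le5/4. \tag{2}$$

On this interval, (2) implies

$$\psi(t)\ge(t-1)^2/2,\qquad|\psi'(t)|\le4|t-1|. \tag{3}$$

The algorithm keeps a set $J$ of variables that have not been fixed at zero, and two positive vectors $d,v\in\mathbb R^J$. Put

$$D=\operatorname{diag}(d),\qquad\Psi(v)=\sum_{j\in J}\psi(v_j),\qquad F_J=\{z\in\mathbb R^J:A_Jz=b\}.$$

The primal iterate and its projection onto $F_J$ are

$$x=d\,(e-4\nabla\Psi(v)),\qquad\bar x=\arg\min\{\|(x-z)/d\|:z\in F_J\}. \tag{4}$$

Let $P$ be the orthogonal projection onto $\ker(A_JD)$. The two search directions are the scaled residual and the projected cost,

$$r=(x-\bar x)/d,\qquad h=P(dc_J). \tag{5}$$

The optimality condition in (4) is $Pr=0$. In particular, $r^Th=0$.

## 3. The interior-point algorithm

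Fig. 1 describes the method.

```
Algorithm 1
Input:
   A, b, c;  u and Γ as in (1);  an admissible kernel ψ;
begin
   J := {1,…,n};  d := u;  v := e;  ε := (4nΓ)^(−2);
   loop
      compute x̄, r and h from (4) and (5);
      if ‖r‖ ≥ 1/4 then p := r
      else if h ≠ 0 then p := h
      else return x̄, extended by zeros outside J;
      choose α with 1/128 ≤ α‖p‖ ≤ 1/64;
      v := v + αp;                                   (step)
      for each j ∈ J with |v_j − 1| > 1/32 do
      begin
         d_j := d_j / v_j;  v_j := 1;                (rescaling)
         if d_j < ε u_j then J := J \ {j};           (deletion)
      end
   end
end
```

**Fig. 1.** Exact kernel-function algorithm for LO.

**Remark 1.** The vector $v/d$ is unchanged by rescalings. By (5), it always has the form $(e/u+\eta c-A^Ty)_J$ with $\eta\ge0$. When $\eta>0$, put $\mu=1/\eta$. Then $s=\mu v/d$ is a positive dual slack on $J$ for the cost $c+\mu e/u$, and $v=ds/\mu$. Thus $\Psi(v)$ measures centrality, as in [14], with the scaling vector $d$ in place of the primal iterate.

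**Remark 2.** No square roots are needed. To find $\alpha$, start from $1/(64\|p\|_\infty)$ and halve until $\alpha^2\|p\|^2\le2^{-12}$. This takes $O(n)$ operations.

## 4. The potential function and its properties

We first check that (2) covers the kernels of interest.

**Lemma 4.1.** *The quadratic kernel $(t-1)^2/2$ is admissible. So is the kernel of [14],*

$$\psi(t)=\frac{(t-1)^2}{2t}+\frac{(t-1)^2}2+\frac18\tan^2\vartheta(t),\qquad\vartheta(t)=\frac{\pi(1-t)}{4t+2}.$$

**Proof.** Only the bounds on the second derivative of the second kernel need proof. With $T=\tan\vartheta(t)$,

$$\psi''(t)=1+t^{-3}+\tfrac14(1+T^2)\left[\vartheta''(t)T+\vartheta'(t)^2(1+3T^2)\right].$$

On $[3/4,5/4]$ we have $|T|\le\tan(\pi/20)<0.16$, $|\vartheta'|\le6\pi/25$ and $|\vartheta''|\le48\pi/125$. Hence the last term has absolute value below $1/4$. Since $1/2<t^{-3}<5/2$, the claim follows. □

Fix an optimal solution $x^*$ that satisfies (1), and define

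$$\Phi=\sum_{j\in J}\left(\frac{v_jx_j^*}{d_j}+\varphi_j\right),\qquad\varphi_j=\log\frac{2d_j}{\varepsilon u_j}+1-v_j+4\psi(v_j). \tag{6}$$

The algorithm never evaluates $\Phi$. We call $J$ *valid* if it contains the support of $x^*$. In that case $x_J^*\in F_J$, so (4) is well defined.

**Lemma 4.2.** *At the start of every iteration, $\|v-e\|_\infty\le1/32$, $d\ge\varepsilon u_J$ and $x/d\ge e/2$. After every step, rescaling and deletion, $\|v-e\|_\infty\le3/64$ and $\varphi_j>0$ for all $j\in J$.*

**Proof.** The first two bounds hold initially and are restored by the inner loop. By (3), they give $4|\psi'(v_j)|\le1/2$, and so $x/d\ge e/2$. A step changes each $v_j$ by at most $1/64$, which gives the bound $3/64$.

If $d_j\ge\varepsilon u_j$, then $\varphi_j\ge\log2-3/64>0$. Otherwise $j$ has just been rescaled. Then $v_j=1$ and $d_j\ge\frac45\varepsilon u_j$, so $\varphi_j\ge\log(8/5)>0$. □

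The next lemma shows that the search direction separates the iterate from $x^*$ by a fixed margin. The margin does not depend on the size of the remaining optimality gap.

**Lemma 4.3.** *Let $J$ be valid at the start of an iteration. If the algorithm stops, then it returns an optimal solution of (P) with support $J$. Otherwise*

$$p^T\big((x-x_J^*)/d\big)\ge\|p\|/4. \tag{7}$$

**Proof.** Put $w=(\bar x-x_J^*)/d$. Then $Pw=w$ and $(x-x_J^*)/d=r+w$.

If $\|r\|\ge1/4$, then $p=r$. Since $r^Tw=0$, the left side of (7) equals $\|r\|^2\ge\|r\|/4$.

Now let $\|r\|<1/4$. By Lemma 4.2,

$$\bar x/d=x/d-r>e/4. \tag{8}$$

Thus $\bar x$ is positive on $J$ and, extended by zeros, is feasible for (P). Moreover,

$$h^Tw=(dc_J)^Tw=c_J^T\bar x-c^Tx^*. \tag{9}$$

If $h=0$, then (9) shows that $\bar x$ is optimal.

If $h\ne0$, then by (8) the point $\bar x-dh/(4\|h\|)$ is also feasible. Its cost is $c_J^T\bar x-\|h\|/4$, and this is at least $c^Tx^*$. Hence (9) gives $h^Tw\ge\|h\|/4$. Since $h^Tr=0$, we obtain (7). □

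**Lemma 4.4.** *If $J$ is valid, a step decreases $\Phi$ by at least $2^{-10}$.*

**Proof.** For fixed $J$ and $d$, it follows from (4) and (6) that

$$\nabla_v\Phi=x_J^*/d-e+4\nabla\Psi(v)=(x_J^*-x)/d.$$

The Hessian is diagonal with entries $4\psi''(v_j)$. Along the step these are at most $16$, by (2) and Lemma 4.2. Let $\ell=\alpha\|p\|\in[1/128,1/64]$. By Taylor's theorem and (7), the change in $\Phi$ is at most

$$-\ell/4+8\ell^2\le-\ell/8\le-2^{-10}.\qquad\square$$

**Lemma 4.5.** *A rescaling decreases $\Phi$ by at least $2^{-10}$. A deletion does not increase $\Phi$.*

**Proof.** Let $t$ be the value of $v_j$ before the rescaling. The quotient $v_j/d_j$ does not change, and $\varphi_j$ changes by $t-1-\log t-4\psi(t)$. For $t\ge1/2$ we have $t-1-\log t\le(t-1)^2$. By (3), the change is therefore at most

$$(t-1)^2-2(t-1)^2<-2^{-10}.$$

A deletion removes from (6) a term that is positive by Lemma 4.2. □

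## 5. Complexity analysis

### 5.1. The iteration bound

**Theorem 5.1.** *Suppose that (1) holds and that $\psi$ is admissible. Then Algorithm 1 returns an optimal solution of (P) whose support contains that of $x^*$. The total number of steps and rescalings is at most*

$$N=2^{12}\,n\log(4n\Gamma).$$

**Proof.** Initially $J$ is valid, $d=u\ge x^*$ and $v=e$. The initial potential therefore satisfies

$$\Phi_0\le n\big(1+\log(2/\varepsilon)\big)\le4n\log(4n\Gamma)\le16n^2\Gamma=\frac1{\varepsilon\Gamma}. \tag{10}$$

As long as $J$ is valid, Lemmas 4.4 and 4.5 give $\Phi\le\Phi_0$. Suppose that $J$ is valid and that $j$ is about to be deleted. Then $v_j=1$ and $d_j<\varepsilon u_j$. All terms in (6) are nonnegative, so

$$x_j^*\le d_j\Phi<\varepsilon u_j\Phi_0\le u_j/\Gamma.$$

By (1), $x_j^*=0$. Thus $J$ stays valid throughout the run.

Each step and each rescaling now decreases $\Phi$ by at least $2^{-10}$, no deletion increases it, and $\Phi\ge0$. The bound follows from (10). The algorithm therefore stops, and Lemma 4.3 describes its output. □

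### 5.2. The number of operations

**Theorem 5.2.** *Under the assumptions of Theorem 5.1, Algorithm 1 can be implemented with $O(mn^2\log(n\Gamma))$ operations, without fast matrix multiplication.*

**Proof.** Let $a_j$ be the $j$th column of $A$. We maintain the inverse of $M=\sum_{j\in I}d_j^2a_ja_j^T$ for a set $I\supseteq J$, starting from $I=\{1,\dots,n\}$. The first inverse costs $O(m^2n)$ operations. A rescaling changes $M$ by a matrix of rank one, so the inverse is updated in $O(m^2)$ operations.

When $j$ is deleted, we also remove it from $I$, unless this makes $M$ singular. The test is $d_j^2a_j^TM^{-1}a_j=1$, and both the test and the update cost $O(m^2)$.

In the singular case, $a_j$ is outside the span of the other columns in $I$. The equations $A_Iz=b$ then force $z_j=x_j^*=0$, so we may keep $j$ in $I$, with $d_j$ frozen and $x_j=0$. In this way the solutions of $A_Iz=b$ are always the points of $F_J$ extended by zeros.

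Given $M^{-1}$, the projections in (4) and (5) cost $O(mn)$ operations. Theorem 5.1 completes the proof. □

For the quadratic kernel, no projection has to be recomputed. Put $Q=DPD$. If the columns of $Z$ form a basis of $\ker A_J$, then

$$Q=Z(Z^TD^{-2}Z)^{-1}Z^T,\qquad h=D^{-1}Qc_J, \tag{11}$$

with $Q=0$ if this kernel is trivial. For every $z\in F_J$ we also have

$$\bar x=z+QD^{-2}(x-z). \tag{12}$$

**Lemma 5.3.** *Suppose that (1) holds and that $\psi(t)=(t-1)^2/2$.*

(i) *A step leaves $Q$ unchanged, and $\bar x$ can be updated in $O(n)$ operations.*

(ii) *A rescaling or deletion of $j$ replaces $Q$ by $Q-\beta qq^T$, where $q=Qe_j$ and $e_j$ is the $j$th unit vector. After a deletion, row and column $j$ are zero and are dropped. Given $q$, the scalar $\beta$ and the new vectors $\bar x$ and $Qc_J$ can be computed in $O(n)$ operations.*

**Proof.** (i) Here $x=d(5e-4v)$, so a step changes $x$ by $-4\alpha dp$. By (12), $\bar x$ changes by $-4\alpha DPp$. This vector is zero if $p=r$, and it equals $-4\alpha dh$ if $p=h$.

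(ii) We mark new values by $+$. A rescaling adds some multiple $\lambda e_je_j^T$ to $D^{-2}$. By (11) and the Sherman–Morrison formula,

$$Q_+=Q-\frac{\lambda}{1+\lambda q_j}\,qq^T.$$

The denominator is positive, because $Z^TD^{-2}Z$ stays positive definite.

The vector $D^{-2}(x-\bar x)$ is orthogonal to $\ker A_J$, so $Q_+$ maps it to zero. Only the $j$th entries of $d$ and $x$ change. Hence

$$D_+^{-2}(x_+-\bar x)=D^{-2}(x-\bar x)+\rho e_j$$

for a scalar $\rho$ that is computed in $O(1)$ operations. Applying (12) with $z=\bar x$ gives

$$\bar x_+=\bar x+\rho Q_+e_j=\bar x+\frac{\rho}{1+\lambda q_j}\,q.$$

For a deletion, suppose first that $q_j>0$. The vectors in the range of $P$ with $j$th entry zero are exactly those orthogonal to $Pe_j$. Therefore $P_+=P-Pe_je_j^TP/P_{jj}$, and

$$Q_+=Q-qq^T/q_j,\qquad\bar x_+=\bar x-(\bar x_j/q_j)\,q.$$

To verify the second formula, note that this point lies in $F_J$ and has $j$th entry zero. Its scaled residual is $r$ plus a multiple of $Pe_j$, and $P_+$ maps both to zero.

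If $q_j=0$, then $Pe_j=0$. The $j$th coordinate is then constant on $F_J$, with value $x_j^*=0$. We take $\beta=0$ and leave $\bar x$ unchanged.

In all cases $Q_+c_J=Qc_J-\beta(q^Tc_J)q$. □

We use two standard facts on fast linear algebra. Inverses, ranks, kernel bases and solutions of linear systems of order $n$ can be computed in $O(n^{2.38})$ operations, by the reductions to matrix multiplication in [10]. By the bounds of Le Gall and Urrutia [13], an $n\times k$ matrix and a $k\times n$ matrix with $k=\lceil n^{0.53}\rceil$ can be multiplied in $O(n^{2.06})$ operations.

**Theorem 5.4.** *If (1) holds, then Algorithm 1 with the quadratic kernel finds an exact optimal solution of (P) deterministically in $O(n^{2.53}\log(n\Gamma))$ operations.*

**Proof.** Initially $Q=D^2-D^2A^T(AD^2A^T)^{-1}AD^2$. This matrix and the vectors $\bar x$ and $Qc$ cost $O(n^{2.38})$ operations.

We keep the two vectors explicitly. We keep $Q$, padded with zeros to order $n$, in the form

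$$Q=Q_0-\sum_{i=1}^l\beta_iq^i(q^i)^T,\qquad l\le k=\lceil n^{0.53}\rceil.$$

A column of $Q$ is then available in $O(nk)$ operations. By Lemma 5.3, a step costs $O(n)$ operations, including the computation of $r$, $h$ and $\alpha$ and the tests in Fig. 1. A rescaling or deletion costs $O(n^{1.53})$ operations and appends one term to the sum.

When $l=k$, we compute the sum by one rectangular matrix product and absorb it into $Q_0$. This costs $O(n^{2.06}/k)=O(n^{1.53})$ operations per term. There are at most $N$ steps and at most $N+n$ terms in the whole run, which proves the theorem. □

**Remark 3.** The algorithm can also be run with a guess $(u,\Gamma)$ that may violate (1). We abandon the run if the number of steps and rescalings exceeds $N$, or if a deletion would make $F_J$ empty. The latter happens exactly when $q_j=0\ne\bar x_j$. The operation bound of Theorem 5.4 then holds for every guess, but the output has to be checked.

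## 6. Applications

### 6.1. Markov decision problems

Consider a discounted Markov decision problem with $m$ states, $n$ state–action pairs and discount factor $\gamma\in[0,1)$. Pair $j$ has a real cost $c_j$ and leads to state $i$ with probability $\pi_{ji}$. Let $\mathcal A_i\ne\emptyset$ be the set of pairs that belong to state $i$.

**Corollary 6.1.** *An optimal policy can be found deterministically in $O(n\log\frac n{1-\gamma})$ iterations and*

$$O\Big(\min\{mn^2,\ n^{2.53}\}\log\frac n{1-\gamma}\Big)$$

*operations.*

**Proof.** We use the standard formulation [21], which minimizes $c^Tx$ subject to $x\ge0$ and

$$\sum_{j\in\mathcal A_i}x_j-\gamma\sum_{j=1}^n\pi_{ji}x_j=1,\qquad i=1,\dots,m.$$

Summing the equations gives $e^Tx=m/(1-\gamma)$. In every feasible solution, the entries indexed by $\mathcal A_i$ sum to at least $1$. A basic feasible solution therefore has exactly one positive entry in each $\mathcal A_i$, and this entry is at least $1$.

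Thus (1) holds with $\Gamma=m/(1-\gamma)$ and $u=\Gamma e$, and Section 5 provides an optimal solution. In each state, choose a pair in its support. By complementary slackness the chosen pairs attain the minimum in the Bellman equations, so they form an optimal policy. □

### 6.2. Linear feasibility with a real right-hand side

Let $\kappa=\kappa(A)\ge1$ be the largest absolute value of an entry of $A_B^{-1}A$, over all bases $B$. This is the circuit imbalance of $A$. The condition number $\bar\chi_A$ used in [7,18,22] satisfies $\kappa\le\bar\chi_A\le n\kappa$, and $\kappa=1$ if $A$ is totally unimodular [6,7].

The solutions of $Ax=b$, $x\ge0$ may have entries of arbitrarily different sizes. We therefore apply Algorithm 1 to a dual problem, for which a random cost ensures (1). The translation argument below is related to the one used for normal cones by Dadush and Hähnle [5].

For a cost vector $g$ and a basis $B$, write $s^B(g)=g-A^TA_B^{-T}g_B$ for the vector of reduced costs.

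**Lemma 6.2.** *Let $Ax=b$, $x\ge0$ be feasible, and put $\theta=1-1/(4n)$. Let $g$ have independent entries with $\Pr(g_j=k)=(1-\theta)\theta^k$ for $k=0,1,2,\dots$. With probability at least $1/2$, there is a feasible basis $B$ such that*

$$1\le s_j^B(g)\le16n^2\kappa\qquad\text{for all }j\notin B.$$

**Proof.** Let $b'=b+A\xi$, where $\xi>0$ is small and generic. Then $b'$ is a feasible right-hand side, and every basis feasible for $b'$ is nondegenerate for $b'$ and feasible for $b$. For each such basis and for $\sigma\in\{0,1\}$, put

$$C_B^\sigma=\{g\in\mathbb Z_{\ge0}^n:\ s_j^B(g)\ge\sigma\text{ for all }j\notin B\}.$$

The sets $C_B^0$ cover $\mathbb Z_{\ge0}^n$, since a feasible problem with nonnegative costs has an optimal basis. The sets $C_B^1$ are disjoint. Indeed, for $g\in C_B^1$ the basic solution of $B$ is the unique optimum for $b'$, and its support is $B$.

Adding $1$ to all entries outside $B$ maps $C_B^0$ injectively into $C_B^1$. It multiplies probabilities by $\theta^{n-m}\ge3/4$. Hence

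$$\Pr\Big(g\in\bigcup_BC_B^1\Big)\ge\frac34\sum_B\Pr(g\in C_B^0)\ge\frac34.$$

Finally, $s_j^B(g)\le\kappa\,e^Tg$ for every basis, and $e^Tg$ has mean less than $4n^2$. By Markov's inequality, $e^Tg\le16n^2$ with probability at least $3/4$. The two events occur together with probability at least $1/2$. □

**Theorem 6.3.** *For all real $A$ of full row rank and all real $b$, a randomized algorithm returns either $x\ge0$ with $Ax=b$, or $y$ with $A^Ty\ge0$ and $b^Ty<0$. Its answer is always correct. In expectation it uses $O(n\log(n\kappa))$ iterations and $O(n^{2.53}\log(n\kappa))$ operations. It does not need to know $\kappa$.*

**Proof.** We may assume $0<m<n$. Compute $x^0$ with $Ax^0=b$, and a matrix $\hat A$ of full row rank whose kernel is the row space of $A$. For a guess $K\ge n$ we use two tests, each run as in Remark 3.

*Infeasibility test.* Apply Algorithm 1, with $u=e$ and $\Gamma=nK$, to

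$$\min\{(x^0)^Ts:\ \hat As=0,\ e^Ts+s_0=1,\ (s,s_0)\ge0\}. \tag{13}$$

Apart from $(0,1)$, the vertices of (13) have the form $(s,0)$, where $s$ is a nonzero vector of minimal support in the row space of $A$. If $s_i>0$, then $s/s_i$ is a row of some matrix $A_B^{-1}A$, so $1=e^Ts\le n\kappa s_i$. Hence (1) holds for (13) when $K\ge\kappa$.

If the system is infeasible, the optimum of (13) is negative by Farkas' lemma. Solving $A^Ty=s$ then gives the certificate, because $b^Ty=(x^0)^Ts$.

*Feasibility test.* Draw $g$ as in Lemma 6.2. This takes $O(n^2)$ biased coin tosses in expectation. Apply Algorithm 1, with $\Gamma=16n^2K$ and $u=\Gamma e$, to

$$\min\{(x^0)^Ts:\ \hat As=\hat Ag,\ s\ge0\}. \tag{14}$$

This is the dual of $\min\{g^Tx:Ax=b,\ x\ge0\}$, written in its slack variables.

Suppose that the system is feasible, that $K\ge\kappa$, and that the event of Lemma 6.2 occurs. Then $s^B(g)$ is optimal for (14) and satisfies (1). By Theorem 5.1, we obtain an optimal $\bar s$ whose zero set $I$ is contained in $B$. The columns of $A_I$ are thus independent, and every primal optimal solution is supported in $I$ by complementarity. Solving $A_Ix_I=b$ therefore gives a nonnegative solution.

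*Unknown $\kappa$.* In stage $i=0,1,\dots$, take $K=n^{2^i}$ and run the first test once and the second test twice. Check every candidate answer directly, and stop at the first correct one.

Stage $i$ takes $O(2^in\log n)$ iterations and $O(2^in^{2.53}\log n)$ expected operations. The first stage with $K\ge\kappa$ has $\log K\le2\log(n\kappa)$. From that stage on, each stage fails with probability at most $1/4$, while its cost bound doubles. Summing the resulting geometric series proves the theorem. □

### 6.3. Problems with one real data vector

**Corollary 6.4.** *Let $A$ and one of the vectors $b,c$ be integral, and let the other vector be real. Let $\Delta$ be a known bound on the absolute values of the subdeterminants of $A$ bordered by the integral vector. If (P) and (D) are feasible, then exact optimal solutions of both can be found in $O(n^{2.53}\log(n\Delta))$ expected operations.*

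**Proof.** By Cramer's rule, a basic optimal $x$ (if $b$ is integral) or a basic optimal $s$ (if $c$ is integral) has its positive entries in $[1/\Delta,\Delta]$. Theorem 5.4 solves the corresponding problem with $\Gamma=\Delta^2$, where (D) is written as in (14).

The optimal solutions of the other problem are its feasible solutions that vanish on the support just found. Finding one is a feasibility problem for a column submatrix of $A$ or $\hat A$, from which redundant rows are removed.

The nonbasic parts of the tableaux of $\hat A$ are the negative transposes of those of $A$, so $\kappa(\hat A)=\kappa(A)\le\Delta$. Removing columns does not increase $\kappa$, because a basis of the submatrix extends to a basis of the whole matrix. Theorem 6.3 now applies. □

## 7. Concluding remarks

The kernel term in (6) turns every change of the scaling matrix into a fixed decrease of the potential. Under (1), the entire exact computation therefore takes $O(n\log(n\Gamma))$ rank-one updates. Only the behaviour of the kernel near $1$ is used.

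The results concern exact solutions and count operations on real numbers. They do not improve the known iteration bounds for $\varepsilon$-solutions, and for $m$ much smaller than $n$ the earlier reductions can be faster. We do not know whether the bound $O(n^{2.53}\log(n\kappa))$ extends to optimization when both $b$ and $c$ are arbitrary real vectors.
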